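# Learning the Pruning Ratios of Heterogeneous Workers With Near-Optimal Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—In synchronous federated learning with model pruning, a server chooses a pruning ratio for each of $N$ workers without knowing their capabilities, and every round lasts until the slowest worker finishes. This article determines the minimax regret of this decision problem up to logarithmic factors. Completion times may be arbitrary bounded, nonincreasing functions of the ratios and may change adversarially. The server observes each worker's time and accuracy penalty only at the chosen ratio. For Lipschitz penalties, a constant pruning budget, and $K\ge N$ rounds, we give a polynomial-time algorithm with regret $\tilde O(N^{1/3}K^{2/3})$ against the best fixed randomized assignment of ratios. For a menu of $m+1$ ratios that includes zero, its regret is $\tilde O(\sqrt{NmK})$. We prove matching lower bounds, the second for uniform menus with $m\ge3$ and $K\ge Nm^3$. Per-worker feedback is essential: a server that sees only the duration of each round suffers regret $\Omega(N^{2/3}K^{2/3})$ when $K\ge N^2$.**

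***Index Terms*—Adaptive model pruning, adversarial bandits, federated learning, minimax regret, stragglers.**

## I. Introduction

Federated learning (FL) runs on devices whose speeds differ widely. Model pruning lets the parameter server (PS) give smaller sub-models to slower workers, at some cost in accuracy. In the FedMP framework, Jiang et al. [1] proposed learning the pruning ratios online from observed completion times. Their algorithm, E-UCB, assigns one bandit agent to each worker, with the stated goal of vanishing average regret.

Three features make this goal difficult. (1) *Unknown Time Curves.* Latency need not be convex or continuous in the pruning ratio, and a round reveals one point of each curve. (2) *Changing Conditions.* Link speeds and background loads vary over time and are correlated across workers. (3) *Coupled Decisions.* The round time is a maximum, so pruning one straggler is useless unless the others are pruned too.

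Existing tools leave a large gap. For E-UCB, [1] refers to a single-agent analysis [2], which does not cover coupled agents. Treating the vector of ratios as one arm gives the rate $K^{(N+1)/(N+2)}$ of Lipschitz bandits [3]. A reduction to bandit convex optimization, combined with the recent bound of [4], gives $\tilde O(N^{3/5}K^{4/5})$ (Section VIII).

We show that the coupling costs only logarithmic factors. The general problem is no harder than the stationary case in which one random worker is slow in each round. Our contributions are as follows.

- We give a polynomial-time algorithm with regret $\tilde O(\sqrt{NmK})$ for a finite menu of ratios. For continuous ratios, Lipschitz penalties, and a constant budget, its regret is $\tilde O(N^{1/3}K^{2/3})$.
- We construct a cost estimator whose size is polylogarithmic in $N$, and a regularizer that makes this estimator usable in polynomial time.
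- We prove matching lower bounds, and show that no method using only the total cost of each round can attain these rates.

Section II formulates the problem. Section III describes sampling and estimation, and Section IV gives the algorithm and its guarantee. Section V treats peer-to-peer (P2P) training, and Section VI gives lower bounds. Sections VII–IX discuss limitations, review related work, and conclude. Proofs are in the appendices.

## II. Background and Motivation

### A. Problem Formulation

In round $k=1,\dots,K$, the PS chooses a *profile* $\alpha^k\in[0,1]^N$. Ratios are scaled so that $1$ is the heaviest permitted pruning. The cost of a profile is

$$f^k(\alpha)=\max_n T_n^k(\alpha_n)+\frac1N\sum_{n=1}^N Q_n^k(\alpha_n),\tag{1}$$

where $T_n^k$ is the completion time of worker $n$ and $Q_n^k$ is an accuracy penalty.

Write $\bar\alpha=\frac1N\sum_n\alpha_n$. For a given budget $\beta\in[1/K,1]$, the PS must ensure

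$$\mathbb E[\bar\alpha^k\mid\text{past}]\le\beta\quad\text{in every round.}\tag{2}$$

The convergence bound in [1, Corollary 1] depends on the ratios only through their average. Thus $Q_n^k=0$ gives the time-minimization problem of [1], with this average standing in for the accuracy requirement. Taking $\beta=1$ removes the constraint.

**Assumption 1.** The curves and the feedback satisfy the following conditions.

1. *Boundedness and monotonicity:* $T_n^k$ and $Q_n^k$ take values in $[0,1]$, and $T_n^k$ is nonincreasing.
2. *Non-anticipation:* The curves of round $k$ may depend on the past, but not on the PS's random draws in round $k$.
3. *Per-worker feedback:* After round $k$, the PS observes $T_n^k(\alpha_n^k)$ and $Q_n^k(\alpha_n^k)$ for every $n$.

The regret is

$$\mathrm{Reg}_K=\sup_\nu\ \mathbb E\sum_{k=1}^K\Big(f^k(\alpha^k)-\int f^k\,d\nu\Big),$$

where $\nu$ ranges over distributions on permitted profiles with $\int\bar\alpha\,d\nu\le\beta$. The notation $\tilde O$ hides a fixed power of the logarithm of the problem size. Running times are in expectation, in the real-number model.

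### B. Key Challenges

**Challenge 1.** *Individual improvement is not enough.* Let $T_n(\alpha)=\mathbb 1\{\alpha<1/2\}$ and $Q_n(\alpha)=\alpha$ for all $n$. The unpruned profile costs $1$, and no change to fewer than $N$ ratios improves it. Setting every ratio to $1/2$ halves the cost.

**Challenge 2.** *Coordination hides information.* For given marginal distributions, the expected round time is smallest when all workers are pruned in step. Nearly tied stragglers then become late together, and the PS cannot tell which is responsible. Perturbing the ratios separates them but lengthens the round. We offset this extra time by a correction term that the PS can also estimate.

## III. Proposed Framework

### A. Overview

Fix a menu $1\ge\rho_0>\dots>\rho_m=0$ with $m\ge1$. A worker at *level* $j$ uses ratio $\rho_j$. We write profiles as $y\in\{0,\dots,m\}^N$ and regard $T_n,Q_n,f$ as functions of levels, so $T_n$ is nondecreasing. Put $d=Nm+1$ and assume $K\ge d$.

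The PS keeps a matrix $X$ that describes how often the workers' levels disagree. Each round has three phases.

① *Ratio sampling:* The PS perturbs the marginals encoded by $X$ and draws a coordinated profile.

② *Cost estimation:* It converts the observations into a linear function $\hat\ell$ of the matrix.

③ *State update:* It minimizes the accumulated estimates plus a regularizer.

### B. The State

A *mark* is a pair $(n,j)$ with $1\le j\le m$, or one of two special marks $\top,\bot$. Identify every $(n,0)$ with $\top$ and every $(n,m+1)$ with $\bot$. The marks $(n,0),\dots,(n,m+1)$ form the *chain* of worker $n$. Let $\mathcal E$ be the set of all $d+1$ marks, and put $\chi_{(n,j)}(y)=\mathbb 1\{y_n\ge j\}$.

Index $\mathbb R^d$ by $\mathcal E\setminus\{\bot\}$. Let $b_{ee'}=\mathbf 1_e-\mathbf 1_{e'}$, where $\mathbf 1_e$ is a unit vector and $\mathbf 1_\bot=0$. For a symmetric matrix $X$, define the linear functions

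$$D_X(e,e')=b_{ee'}^{\mathsf T}Xb_{ee'},\qquad A_X(e)=D_X(e,\bot),\qquad p_{X,n}(j)=D_X\big((n,j),(n,j+1)\big).$$

A profile $y$ corresponds to $X_y=\chi(y)\chi(y)^{\mathsf T}$. For this matrix, $A_{X_y}(e)=\chi_e(y)$ and $D_{X_y}(e,e')=|\chi_e(y)-\chi_{e'}(y)|$.

Let $\mu=1/(8d^2K^2)$. The state space $\mathcal X$ consists of all $X\succeq\mu I$ for which $D_X$ satisfies the triangle inequality and

$$D_X(\top,\bot)=1,\qquad \sum_{j=0}^m p_{X,n}(j)=1\ \ \forall n,\qquad \frac1N\sum_{n,j}\rho_j\,p_{X,n}(j)\le\beta.\tag{3}$$

Each chain is therefore a shortest path from $\top$ to $\bot$. For distinct marks it follows that $\mu\le D_X(e,e')\le1$ and $|A_X(e)-A_X(e')|\le D_X(e,e')$. The last inequality is an equality within a chain.

We measure changes of state in the local norm

$$\|Y\|_X=\max_{e\ne e'}\frac{\max\{|D_Y(e,e')|,\ |A_Y(e)-A_Y(e')|\}}{D_X(e,e')},$$

whose dual is $\|\cdot\|_X^*$. For the current state $X$, we abbreviate $D_X,A_X,p_{X,n}$ to $D,A,p_n$.

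### C. Ratio Sampling Phase

Let $L=\lceil\log_2(9/\mu)\rceil$, $r_i=2^{i-L}$ for $0\le i\le L$, and $\kappa=6\lceil\log_2(d+1)\rceil$. We cluster the marks at every scale $r_i$.

**Lemma 1.** For each $i$, one can compute in polynomial time a family $\mathcal P_i$ of clusters, with centers $c_P\in\mathcal E$ and weights $\varphi_P:\mathcal E\to[0,1]$, such that:

1. $\sum_{P\in\mathcal P_i}\varphi_P=1$, and $\varphi_P(e)>0$ implies $D(e,c_P)\le r_i$.
2. Every ball of radius $r_i/\kappa$ meets the supports of at most $\kappa$ of these weights.
3. Every $\varphi_P$ is $(\kappa^2/r_i)$-Lipschitz for $D$.

Moreover, $\mathcal P_0$ consists of the singletons and $\mathcal P_L$ has one cluster.

The proof is in Appendix A.

An *atom* is a set $\omega$ of one, two, or three clusters from distinct scales such that $\theta_\omega=\prod_{P\in\omega}\varphi_P$ is not identically zero. Let $r_\omega$ be its smallest scale. Table I lists the remaining parameters, where $C$ is a large absolute constant. They and their reciprocals are all $\tilde O(1)$.

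**TABLE I. Parameters**

| Symbol | Value | Role |
|---|---|---|
| $M$ | $\kappa(L+1)$ | Bound on clusters per mark |
| $\Lambda$ | $6\kappa^2M^3$ | Lipschitz bound for the atoms |
| $\Delta$ | $(L+3)M^3$ | Bound on atoms affecting a worker |
| $G$ | $C\sqrt{\ln(dK)}$ | Truncation level |
| $\sigma$ | $1/(324MG\Lambda^2)$ | Noise amplitude |
| $\lambda$ | $\sigma/(MG)$ | Weight of the correction |
| $W$ | $1+3G\Delta/\sigma+20\lambda G^2\Delta^2/\sigma^2$ | Bound on the estimator |

Let $g=(g_\omega)$ be a standard Gaussian vector indexed by atoms, and put

$$\xi=\sigma\sum_\omega r_\omega g_\omega\theta_\omega,\qquad a=A+\xi.$$

The PS draws $g$ conditioned on the event $\mathcal B=\{\|g\|_\infty\le G\}$, and draws $s$ uniformly from $[a_\bot,a_\bot+3/2]$. It repeats both draws until $s<a_\top$. It then assigns

$$y_n=\max\{j\le m:\ a_{(n,j)}>s\}.\tag{4}$$

**Lemma 2.** On $\mathcal B$, we have $|\xi_e-\xi_{e'}|\le D(e,e')/2$ for all marks. Worker $n$ receives level $j$ with probability exactly $p_n(j)$, so (2) holds.

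The proof is in Appendix B.

### D. Cost Estimation Phase

For each atom, we identify the workers whose levels it could have changed. If $\theta_\omega(\top)>0$ or $\theta_\omega(\bot)>0$, call $\omega$ a *boundary atom* and let $U_\omega$ contain all workers. Otherwise, let $U_\omega$ contain the workers that have a mark $e$ with

$$\theta_\omega(e)>0\quad\text{and}\quad|a_e-\sigma r_\omega g_\omega\theta_\omega(e)-s|\le\sigma r_\omega G.\tag{5}$$

Let $\tau(U)=\max_{n\notin U}T_n(y_n)$ be the round time without the workers in $U$, where an empty maximum is $0$. From its feedback the PS computes

$$J_\omega=\tau(\emptyset)-\tau(U_\omega),\qquad J_{\omega\omega'}=\tau(\emptyset)-\tau(U_\omega)-\tau(U_{\omega'})+\tau(U_\omega\cup U_{\omega'}).$$

These numbers multiply linear functions of a matrix $Z$, defined as follows.

*First-order terms.* A *hop* is an atom $\omega=\{S,S'\}$ with $S\in\mathcal P_i$ and $S'\in\mathcal P_{i+1}$ for some $i$. For each hop, set $u_\omega(Z)=A_Z(c_S)-A_Z(c_{S'})$.

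*Second-order terms.* Let $\mathcal S_i$ be the set of ordered pairs $(P,P')$ in $\mathcal P_i$ with $7r_i\le D(c_P,c_{P'})\le20r_i$. For each such pair, take $\omega'=\{P'\}$ and include these terms:

- the atom $\omega=\{P\}$, with $u_{\omega\omega'}(Z)=\frac12D_Z(c_P,c_{P'})$;
- every atom $\omega=\{S,S'\}\cup\{P\}$, where $\{S,S'\}$ is a hop whose coarser cluster $S'$ equals $P$ or has scale below $r_i$, with $u_{\omega\omega'}(Z)=-D_Z(c_S,c_{S'})$.

Each ordered pair $(\omega,\omega')$ occurs at most once, and its two atoms have disjoint supports. The estimator is $\hat\ell=\hat h+\hat q$, where

$$\hat h=\sum_{\text{hops }\omega}\frac{g_\omega J_\omega}{\sigma r_\omega}\,u_\omega-\lambda\sum_{(\omega,\omega')}\frac{g_\omega g_{\omega'}J_{\omega\omega'}}{\sigma^2r_\omega}\,u_{\omega\omega'},\qquad \hat q(Z)=\frac1N\sum_nQ_n(y_n)\frac{p_{Z,n}(y_n)}{p_n(y_n)}.\tag{6}$$

**Lemma 3.** Under Assumption 1, the following hold in each round, with expectations conditional on the past and on the current curves.

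1. $\|\hat\ell\|_X^*\le W$.
2. $\mathbb E\,\hat\ell(X_{y'})\le f(y')+2/K$ for every profile $y'$.
3. $\mathbb E\,\hat\ell(X)\ge\mathbb E f(y)-2/K$.

The proof is in Appendix C. Up to $2/K$, the estimator never overcharges a competing profile, and it charges the current state for everything the PS spends, including exploration.

## IV. Algorithm for Pruning Ratio Decision

### A. State Update Phase

The regularizer must control all pairs of marks while having range only $\tilde O(d)$. A log-determinant controls the distances. For the differences $A(e)-A(e')$, we add the log-volume of an inscribed ellipsoid. With $\zeta(t)=t\ln(9/t)$, define

$$\psi_{ee'}(X)=\sum_{\pm}\zeta\big(2D_X(e,e')\pm(A_X(e)-A_X(e'))\big),$$

$$R(X)=-\ln\det X+\min\big\{-\ln\det B:\ B\succ0,\ \|Bb_{ee'}\|_2\le\psi_{ee'}(X)\ \ \forall e\ne e'\big\}.$$

Let $c_0=1/(864L^2)$ and $\eta=(c_0/W)\sqrt{d/K}$.

**Algorithm 1: Joint Pruning Ratio Decision.** In each round $k$:

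1. Compute $X_k\in\mathcal X$ minimizing $\eta\sum_{k'<k}\hat\ell_{k'}+R$ to within $c_0/(2K)$.
2. Build the clusters and atoms of $D_{X_k}$.
3. Draw $y^k$ by (4), and send worker $n$ a sub-model with ratio $\rho_{y_n^k}$.
4. Record the feedback and form $\hat\ell_k$ by (6).

Each $\psi_{ee'}$ is concave, so step 1 is an explicit convex program in $(X,B)$ of polynomial size. There are at most $(d+1)M^3$ atoms. Every round therefore takes polynomial time.

### B. Regret Analysis

**Lemma 4.** If $\|\hat\ell_k\|_{X_k}^*\le W$ for all $k$, then every $Z\in\mathcal X$ satisfies

$$\sum_{k=1}^K\big(\hat\ell_k(X_k)-\hat\ell_k(Z)\big)=O\big(WL^3\sqrt{dK}\big).$$

The proof is in Appendix D.

**Theorem 1.** Let Assumption 1 hold, and let the permitted ratios be a menu of $m+1$ values that includes $0$. For $K\ge Nm+1$, Algorithm 1 satisfies (2) and

$$\mathrm{Reg}_K=\tilde O\big(\sqrt{NmK}\big).$$

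For smaller $K$, never pruning satisfies (2) and the same bound.

**Corollary 1.** Let Assumption 1 hold, let all ratios in $[0,1]$ be permitted, and let every $Q_n^k$ be $1$-Lipschitz. For $K\ge N$, applying Theorem 1 to the uniform menu with $m=\lceil(K/(N\beta^2))^{1/3}\rceil$ gives

$$\mathrm{Reg}_K=\tilde O\big((N/\beta)^{1/3}K^{2/3}\big).$$

Both proofs are in Appendix E. For constant $\beta$, the average regret is at most $\varepsilon$ after $\tilde O(N/\varepsilon^3)$ rounds.

## V. Extension to P2P Setting

In the P2P model of [1], a worker's completion time is its computation time plus its slowest transmission to a neighbor. Suppose that each round's neighbor sets $\mathcal M_n^k$ are fixed before the ratios are drawn. The completion times are then nonincreasing in the ratios, so any node that collects the feedback can run Algorithm 1.

The guarantee also covers the average waiting time when each worker waits only for its neighbors.

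**Corollary 2.** Suppose that the neighbor sets are non-anticipating and known by the end of the round. Theorem 1 and Corollary 1 remain true, with an averaged estimator, when the maximum in (1) is replaced by

$$\frac1N\sum_{n'=1}^N\ \max_{n\in\mathcal M_{n'}^k\cup\{n'\}}T_n^k(\alpha_n).$$

To see this, form $\hat h$ for each $n'$ after setting the times outside its neighborhood to zero, and average the $N$ estimators. Sampling does not depend on the curves, so Lemma 3 holds for the average. The remaining proofs are unchanged.

## VI. Lower Bounds

**Theorem 2.** Consider either $Q_n^k(\alpha)=\alpha/2$ with $\beta=1$, or $Q_n^k=0$ with $\beta=1/2$. Put $N'=N$ under per-worker feedback. Put $N'=N^2$ if the only time observed is the duration of the round. For every algorithm satisfying (2), there are time curves, i.i.d. across rounds and satisfying Assumption 1(1), for which the following hold.

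1. If the permitted ratios are $\{0,1/m,\dots,1\}$, with $m\ge3$ and $K\ge N'm^3$, then $\mathrm{Reg}_K\ge\sqrt{N'mK}/128$.
2. If all ratios in $[0,1]$ are permitted and $K\ge N'$, then $\mathrm{Reg}_K\ge N'^{1/3}K^{2/3}/512$.

The proof is in Appendix F. In these regimes, Theorem 1 and Corollary 1 are optimal in $N$, $m$, and $K$ up to logarithmic factors. Discarding the individual completion times costs a polynomial factor in $N$.

## VII. Discussion

Our results are theoretical. The hidden logarithmic factors are large, and each round solves a semidefinite convex program. A practical algorithm would need substantial simplification.

The comparator is a fixed distribution, evaluated on the curves that actually occurred. We do not bound the effect that different earlier ratios would have had on later curves. The budget holds in expectation, and we make no new claim about the accuracy of the trained model. Section V does not optimize the topology. We also do not prove a matching upper bound when only round durations are observed.

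## VIII. Related Work

### A. Online Decisions for Heterogeneous Workers

The problem comes from FedMP [1]. For one worker it resembles posted pricing, where Kleinberg and Leighton [5] obtained the $K^{2/3}$ rate. Our lower bound combines their style of construction with the argument of Auer et al. [6].

Chen et al. [7] treat maxima of independent stochastic arms. Adaptive task allocation [8], [9] divides a batch of tasks among workers with random processing times. Even-Dar et al. [10] minimize the maximum of cumulative loads. Here the maximum is paid in every round, and the time curves are adversarial and nonparametric.

### B. Submodular and Convex Bandits

The cost (1) is submodular, and Hazan and Kale [11] studied bandit minimization of submodular set functions. On a grid, Bach's extension [12] turns (1) into a convex function of $Nm$ variables. Convex bandit algorithms then apply, as explained for set functions in [13].

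For $\beta=1$, the polynomial-time method of Fokkema et al. [14] gives $\tilde O((Nm)^{7/2}\sqrt K)$. The bound of Bakhtiari et al. [4] gives $\tilde O((Nm)^{3/2}\sqrt K)$. Adding the discretization error $K/m$ yields $\tilde O(N^{7/9}K^{8/9})$ and $\tilde O(N^{3/5}K^{4/5})$, respectively. These reductions use only the total cost, so Theorem 2 rules out any improvement of them to our rates.

Several ingredients are borrowed:

- Paying for exploration with the curvature of a surrogate comes from convex bandits [15], [16].
- The clusters are the sparse covers of Awerbuch and Peleg [17], used in the spirit of Lee and Naor's partitions of unity [18].
- The quantities $J_\omega$ are difference rewards [19].
- The Gaussian calculations resemble those behind the Sudakov–Fernique and Nazarov inequalities [20], [21].
- Christiano [22] used log-determinant regularization of semidefinite relaxations in online learning, and inscribed ellipsoids are classical in optimization [23].

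To our knowledge, the estimator (6), the combined regularizer $R$, and the resulting rates are new.

## IX. Conclusion

With bounded monotone time curves and per-worker feedback, the pruning ratios of all workers can be learned jointly in polynomial time. For Lipschitz penalties and a constant budget, $\tilde O(N/\varepsilon^3)$ rounds suffice to reach average regret $\varepsilon$. In the worst case, this is optimal up to logarithmic factors.

## Appendix A: Proof of Lemma 1

Distinct marks are at distance at least $9r_0$, and the diameter is at most $r_L=1$. Singleton indicators therefore work for $i=0$, and the constant weight $1$ works for $i=L$.

For other scales we use the sparse cover theorem [17]. Given a metric on $v$ points, a radius $\varrho>0$, and an integer $q\ge1$, it constructs in polynomial time a family of subsets with three properties:

- every closed ball of radius $\varrho$ lies in some subset;
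- each subset lies within distance $(2q-1)\varrho$ of a center;
- each point lies in at most $2qv^{1/q}$ subsets.

Take $q=\kappa/6$ and $\varrho=r_i/(2q)$, so that each mark lies in at most $4q$ subsets. With distance to the empty set taken as infinite, let

$$\gamma_P(e)=\min\Big\{1,\ \max\Big\{0,\ \frac{2D(e,\mathcal E\setminus P)}{\varrho}-1\Big\}\Big\},\qquad\varphi_P=\frac{\gamma_P}{\sum_{P'}\gamma_{P'}}.$$

The denominator is at least $1$, and property 1 follows. If a ball of radius $\varrho/2\ge r_i/\kappa$ meets the support of $\gamma_P$, then its center lies in $P$. This gives property 2.

Each $\gamma_P$ is $(4q/r_i)$-Lipschitz, and at most $8q$ of them are nonzero at one of two given marks. Hence $\varphi_P$ has Lipschitz constant at most $(1+8q)4q/r_i\le\kappa^2/r_i$. ∎

## Appendix B: Proof of Lemma 2

Each $\theta_\omega$ is $(3\kappa^2/r_\omega)$-Lipschitz, and at most $M^3$ atoms are nonzero at any mark. Thus

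$$\sum_\omega r_\omega|\theta_\omega(e)-\theta_\omega(e')|\le\Lambda D(e,e').\tag{7}$$

Since $\sigma G\Lambda\le1/2$, the first claim follows. In particular, on $\mathcal B$ the vector $a$ decreases strictly along every chain, and $a_\top-a_\bot\le3/2$.

Write $\mathbb E_g$ for expectation over an unconditioned standard Gaussian vector. By symmetry, $\mathbb E_g[a\mid\mathcal B]=A$. Each draw is therefore accepted with probability $2/3$, and the accepted pair satisfies

$$\mathbb E\,Y(g,s)=\mathbb E_g\Big[\int_{a_\bot}^{a_\top}Y(g,s)\,ds\ \Big|\ \mathcal B\Big]\tag{8}$$

for every bounded $Y$. Hence $\Pr(y_n=j)=\mathbb E_g[a_{(n,j)}-a_{(n,j+1)}\mid\mathcal B]=p_n(j)$. Now (3) gives (2). ∎

## Appendix C: Proof of Lemma 3

By Lemma 2, $\mathbb E\hat q(Z)=\frac1N\sum_{n,j}Q_n(j)p_{Z,n}(j)$. At $Z=X_{y'}$ this is the penalty of $y'$, and at $Z=X$ it is the expected penalty of $y$. Also $\|\hat q\|_X^*\le1$. It remains to compare $\hat h$ with the round time.

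Write $T_n=\int_0^1\mathbb 1\{T_n>t\}\,dt$. The round time, every $\tau(U)$, and $\hat h$ decompose in the same way, while the sampling does not depend on the curves. We may therefore assume that every $T_n$ takes values in $\{0,1\}$.

**Step 1: Each worker lies in at most $\Delta$ sets $U_\omega$.** There are at most $2M^3$ boundary atoms. Fix a worker and a scale $r_i$, and consider the other atoms with $r_\omega=r_i$.

A mark witnessing (5) satisfies $|a_e-s|\le2\sigma Gr_i$. Within a chain, Lemma 2 gives $|a_e-a_{e'}|\ge D(e,e')/2$. All witnesses for this worker and scale therefore lie in one ball of radius $8\sigma Gr_i\le r_i/\kappa$.

By Lemma 1, this ball meets the supports of at most $M$ clusters of scale at least $r_i$. These form at most $M^3$ atoms. Summing over scales proves the claim.

**Step 2: The norm bound.** Let $\mathcal L=\{n:T_n(y_n)=1\}$. If $\mathcal L$ is empty, then $\hat h=0$. Otherwise,

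$$J_\omega=\mathbb 1\{\mathcal L\subseteq U_\omega\},\qquad J_{\omega\omega'}=J_\omega+J_{\omega'}-\mathbb 1\{\mathcal L\subseteq U_\omega\cup U_{\omega'}\}\in\{-1,0,1\}.$$

Fix $n_1\in\mathcal L$. Step 1 gives $\sum_\omega J_\omega\le\Delta$.

If $J_{\omega\omega'}\ne0$, then $\mathcal L\subseteq U_\omega\cup U_{\omega'}$. After possibly exchanging the atoms, $n_1\in U_\omega$, which leaves at most $\Delta$ choices of $\omega$. If $\mathcal L\subseteq U_\omega$, then $J_{\omega\omega'}=J_{\omega'}$, so $U_{\omega'}$ must contain $n_1$. Otherwise, $U_{\omega'}$ must contain the first worker of $\mathcal L\setminus U_\omega$. In both cases there are at most $\Delta$ choices of $\omega'$. Thus $\sum|J_{\omega\omega'}|\le2\Delta^2$.

The centers of a hop with finer scale $r_i$ are within $r_i+r_{i+1}=3r_i$ of each other. Together with the definition of $\mathcal S_i$, this gives $\|u_\omega\|_X^*\le3r_\omega$ and $\|u_{\omega\omega'}\|_X^*\le10r_\omega$. Substituting in (6) gives $\|\hat h\|_X^*\le W-1$, which proves part 1.

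**Step 3: The mean of the estimator.** Put

$$V=\{\bot\}\cup\{(n,j):0\le j\le m,\ T_n(j)=1\},\qquad F(a)=\max_{e\in V}a_e-a_\bot.$$

By monotonicity, the round time of any profile $y'$ is $\max_{e\in V}\chi_e(y')$. On $\mathcal B$, it follows that $\int_{a_\bot}^{a_\top}\tau(\emptyset)\,ds=F(a)$.

Suppose that $\omega$ is not a boundary atom. Fix $s$ and all other coordinates of $g$, and vary $g_\omega$ in $[-G,G]$. By (5), this changes neither $U_\omega$ nor the level of any worker outside $U_\omega$. It also leaves $a_\bot$ and $a_\top$ unchanged, as well as $U_{\omega'}$ for any atom with disjoint support.

Hence the integrals over $s$ of $\tau(U_\omega)$ and $\tau(U_\omega\cup U_{\omega'})$ do not depend on $g_\omega$. For a boundary atom, both are zero. The same reasoning applies to $\omega'$. Given $\mathcal B$, the coordinates of $g$ are independent and symmetric, so (8) yields

$$\mathbb E\,\tau(\emptyset)=\mathbb E_g[F\mid\mathcal B],\qquad\mathbb E[g_\omega J_\omega]=\mathbb E_g[g_\omega F\mid\mathcal B],\qquad\mathbb E[g_\omega g_{\omega'}J_{\omega\omega'}]=\mathbb E_g[g_\omega g_{\omega'}F\mid\mathcal B].$$

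Let $h$ be the expression obtained from $\mathbb E\hat h$ by dropping the conditioning on $\mathcal B$. Put $\delta=\Pr(\mathcal B^c)\le2(d+1)M^3e^{-G^2/2}$. For $\delta\le1/2$, Cauchy–Schwarz gives

$$|\mathbb E_g[Y\mid\mathcal B]-\mathbb E_gY|\le4\sqrt{\delta\,\mathbb E_gY^2}.$$

By (7), $|F(a)|\le1+\|g\|_\infty$. The number of terms in (6) and their deterministic coefficients are polynomially bounded in $d,K,G$. Every $u$ is bounded by $1$ at $X$ and at each $X_{y'}$. A large enough absolute constant $C$ therefore ensures, at all these matrices $Z$, that

$$|\mathbb E\hat h(Z)-h(Z)|\le1/K,\qquad|\mathbb E\,\tau(\emptyset)-\mathbb E_gF|\le1/K,\qquad(d+1)e^{-G^2/2}\le1/K.\tag{9}$$

**Step 4: A formula for $h$.** The singleton atoms at scale $r_0$ make $\xi$ a nondegenerate Gaussian vector. Thus $\Phi(v)=\mathbb E_g\max_{e\in V}(v_e+\xi_e)$ is smooth, and $e^*=\arg\max_{e\in V}a_e$ is almost surely unique. Define

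$$\pi_e=\partial_e\Phi(A)=\Pr\nolimits_g(e^*=e),\qquad H_{ee'}=-\partial_e\partial_{e'}\Phi(A)\quad(e\ne e').$$

The numbers $H_{ee'}$ are symmetric and vanish unless both marks lie in $V$. They are nonnegative, because raising another coordinate cannot make $e$ more likely to win. Adding a constant to all coordinates does not change the winner, so $\partial_e^2\Phi(A)=\sum_{e'\ne e}H_{ee'}$.

Differentiating the Gaussian density with respect to its mean gives

$$\mathbb E_g[g_\omega\mathbb 1\{e^*=e\}]=\sigma r_\omega\sum_{e'\ne e}H_{ee'}\big(\theta_\omega(e)-\theta_\omega(e')\big),\tag{10}$$

$$\mathbb E_g[g_\omega F]=\sigma r_\omega\Big(\sum_e\pi_e\theta_\omega(e)-\theta_\omega(\bot)\Big).$$

For atoms with disjoint supports, it also gives

$$\mathbb E_g[g_\omega g_{\omega'}F]=-\sigma^2r_\omega r_{\omega'}\sum_e\sum_{e'\ne e}H_{ee'}\theta_\omega(e)\theta_{\omega'}(e').$$

For a mark $e$, choose one cluster at each scale independently, with probabilities $\varphi_P(e)$. Their centers form a random path from $e$ to the center $c$ of the top cluster. Telescoping along this path gives

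$$\sum_{\text{hops }\omega}\theta_\omega(e)u_\omega(Z)=A_Z(e)-A_Z(c).$$

Since $\sum_e\pi_e=1$ and $A_Z(\bot)=0$, the first-order part of $h(Z)$ equals $\sum_e\pi_eA_Z(e)$.

For $P\in\mathcal P_i$, let $\mathrm{len}_P(e;Z)$ be the expected $D_Z$-length of this path up to scale $r_i$, with the last cluster fixed to be $P$. It is zero when $i=0$. For $(P,P')\in\mathcal S_i$, the second-order terms attached to that pair satisfy

$$\sum_\omega\theta_\omega(e)\,u_{\omega\{P'\}}(Z)=\varphi_P(e)\Big(\tfrac12D_Z(c_P,c_{P'})-\mathrm{len}_P(e;Z)\Big).$$

Combining the two orders of each pair of marks, we obtain

$$h(Z)=\sum_e\pi_eA_Z(e)+\lambda\sum_{\{e,e'\}}H_{ee'}\Gamma_{ee'}(Z),\tag{11}$$

where the second sum is over unordered pairs and

$$\Gamma_{ee'}(Z)=\sum_ir_i\sum_{(P,P')\in\mathcal S_i}\varphi_P(e)\varphi_{P'}(e')\Big[D_Z(c_P,c_{P'})-\mathrm{len}_P(e;Z)-\mathrm{len}_{P'}(e';Z)\Big].$$

**Step 5: Competing profiles are not overcharged.** Let $w(e,e')$ be the last expression with the bracket replaced by $1$.

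Fix $e$ and $i$. Sum (10) over the at most $\kappa$ atoms $\{P\}$ with $P\in\mathcal P_i$ and $\varphi_P(e)>0$. Each left side is at most $G\pi_e+e^{-G^2/2}$, so

$$\sigma r_i\sum_{e'\ne e}H_{ee'}\sum_{P'\in\mathcal P_i:\ \varphi_{P'}(e)=0}\varphi_{P'}(e')\le\kappa\big(G\pi_e+e^{-G^2/2}\big).$$

If $(P,P')\in\mathcal S_i$ and $\varphi_P(e)>0$, then $\varphi_{P'}(e)=0$. Summing over $i$ and using $\lambda=\sigma/(MG)$ gives

$$\lambda\sum_{e'\ne e}H_{ee'}w(e,e')\le\pi_e+e^{-G^2/2}.\tag{12}$$

Let $Z=X_{y'}$ and $\chi=\chi(y')$. The triangle inequality for $D_Z$ gives $\Gamma_{ee'}(Z)\le w(e,e')|\chi_e-\chi_{e'}|$.

If $y'$ has round time $0$, then $\chi$ vanishes on $V$, and (11) gives $h(Z)\le0$. Otherwise its round time is $1$. Charge each pair with $\chi_e\ne\chi_{e'}$ to the mark where $\chi$ is zero. Then (12) gives

$$h(Z)\le\sum_{e:\chi_e=1}\pi_e+\sum_{e:\chi_e=0}\big(\pi_e+e^{-G^2/2}\big)\le1+1/K.$$

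Together with (9), this proves part 2.

**Step 6: The correction covers the exploration cost.** We have $\mathbb E_gF=\sum_e\pi_eA(e)+\mathbb E_g\xi_{e^*}$. By (10), the symmetry of $H$, and (7),

$$\mathbb E_g\xi_{e^*}=\sum_{\{e,e'\}}H_{ee'}\sum_\omega\sigma^2r_\omega^2\big(\theta_\omega(e)-\theta_\omega(e')\big)^2\le\sigma^2\Lambda^2\sum_{\{e,e'\}}H_{ee'}D(e,e')^2.$$

At $Z=X$, a path up to scale $r_i$ has length at most $\sum_{i'<i}3r_{i'}\le3r_i$. Every bracket with positive weight in $\Gamma_{ee'}(X)$ is therefore at least $7r_i-6r_i=r_i$.

Choose $i$ with $9r_i\le D(e,e')<18r_i$. Every pair $P,P'\in\mathcal P_i$ with $\varphi_P(e)\varphi_{P'}(e')>0$ then lies in $\mathcal S_i$. It follows that

$$\Gamma_{ee'}(X)\ge r_i^2\ge D(e,e')^2/324.$$

Since $\lambda/324=\sigma^2\Lambda^2$, equation (11) gives $h(X)\ge\mathbb E_gF$. Together with (9), this proves part 3. ∎

## Appendix D: Proof of Lemma 4

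**Convexity and range.** The second term of $R$ is a partial minimum of a jointly convex program, so $R$ is convex. The arguments of $\zeta$ lie in $[D_X(e,e'),3D_X(e,e')]\subseteq[\mu,3]$. Hence

$$4D_X(e,e')\le\psi_{ee'}(X)\le4LD_X(e,e').$$

Thus $B=\mu I$ is feasible, and Hadamard's inequality gives $\det B\le(4L)^d$ for every feasible $B$. Also $\mu^d\le\det X\le1$. The range of $R$ on $\mathcal X$ is therefore $O(dL)$.

**Curvature.** Let $X,Z\in\mathcal X$ with $t=\|Z-X\|_X\le1$, and put $\bar X=(X+Z)/2$. We claim that

$$R(\bar X)\le\tfrac12\big(R(X)+R(Z)\big)-c_0t^2.\tag{13}$$

Both terms of $R$ are convex, so it suffices to obtain this gap from one of them.

Suppose first that $|D_{Z-X}(e,e')|=tD_X(e,e')$ for some pair. Then $X^{-1/2}ZX^{-1/2}$ has an eigenvalue $z$ with $|z-1|\ge t$. The midpoint gap of $-\ln\det$ is at least

$$\ln\frac{1+z}{2\sqrt z}\ge\frac12\Big(\frac{z-1}{z+1}\Big)^2\ge\frac{t^2}{18}.$$

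Otherwise, $v=A_Z-A_X\in\mathbb R^d$ satisfies $|v^{\mathsf T}b_{ee'}|=tD_X(e,e')$ for some pair.

Consider an arbitrary pair. Write $b=b_{ee'}$ and $D=D_X(e,e')$, and let $\bar\psi$ be the average of $\psi_{ee'}(X)$ and $\psi_{ee'}(Z)$. Since $t\le1$, we have $2D\le\bar\psi\le6LD$, and the arguments of $\zeta$ are at most $6D$ on the segment from $X$ to $Z$. As $\zeta''(x)=-1/x$,

$$\psi_{ee'}(\bar X)\ge\bar\psi+\frac{(v^{\mathsf T}b)^2}{24D},\qquad\text{and so}\qquad\psi_{ee'}(\bar X)^2\ge\bar\psi^2+\frac{(v^{\mathsf T}b)^2}6.$$

Let $\bar B$ be the average of the optimal matrices for $X$ and $Z$. Then $\|\bar Bb\|_2\le\bar\psi$, so $B'=(\bar B^2+vv^{\mathsf T}/6)^{1/2}$ is feasible for $\bar X$.

For the pair attaining $t$, we have $tD=|v^{\mathsf T}b|\le6LD\,\|\bar B^{-1}v\|_2$. Therefore

$$\ln\det B'-\ln\det\bar B=\tfrac12\ln\big(1+\tfrac16\|\bar B^{-1}v\|_2^2\big)\ge\tfrac12\ln\Big(1+\frac{t^2}{216L^2}\Big)\ge c_0t^2.$$

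Concavity of $\ln\det$ now gives (13).

**Regret.** Let $\Psi_k=\eta\sum_{k'<k}\hat\ell_{k'}+R$ and $t=\|Z-X_k\|_{X_k}$. For $t\le1$, inequality (13) and the near-optimality of $X_k$ give

$$\Psi_k(Z)-\Psi_k(X_k)\ge2c_0t^2-c_0/K.$$

For $t>1$, convexity then gives the lower bound $c_0t$. In both cases,

$$\eta\,|\hat\ell_k(Z)-\hat\ell_k(X_k)|\le c_0t\sqrt{d/K}\le c_0t.$$

Minimizing over $t$ and using $d\ge2$ yields

$$\min\Psi_{k+1}\ge\min\Psi_k+\eta\hat\ell_k(X_k)-c_0d/K.$$

Summing over $k$ bounds the quantity in the lemma by $(O(dL)+c_0d)/\eta=O(WL^3\sqrt{dK})$. ∎

## Appendix E: Proofs of Theorem 1 and Corollary 1

**Theorem 1.** If $K<d$, the regret is at most $2K\le2\sqrt{dK}$. Assume $K\ge d$.

Let $\nu_0$ be uniform on the $d$ profiles with at most one nonzero level. Every coordinate of $v\in\mathbb R^d$ is either one of the corresponding numbers $v^{\mathsf T}\chi(y)$ or a difference of two of them. Hence $\int X_y\,d\nu_0\succeq I/(4d^2)$.

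Let $\nu_1$ be the point mass at the unpruned profile. Given a comparator $\nu$, put

$$\nu'=(1-2/K)\nu+K^{-2}\nu_0+(2/K-K^{-2})\nu_1,\qquad Z=\int X_y\,d\nu'.$$

The mean ratio under $\nu'$ is at most $(1-2/K)\beta+K^{-2}\le\beta$, and $Z\succeq\mu I$. The other constraints hold for every mixture of profiles. Thus $Z\in\mathcal X$, and in particular $\mathcal X$ is nonempty.

Apply Lemma 3(3), then Lemma 4, then Lemma 3(2):

$$\mathbb E\sum_kf^k(y^k)\le\mathbb E\sum_k\hat\ell_k(X_k)+2\le\mathbb E\sum_k\int f^k\,d\nu'+4+O\big(WL^3\sqrt{dK}\big).$$

Replacing $\nu'$ by $\nu$ changes the total by at most $4$. Lemma 2 gives (2). ∎

**Corollary 1.** Round every ratio of a comparator up to a multiple of $1/m$. The round time does not increase, while the penalty and the mean ratio increase by at most $1/m$.

Next, replace the profile by the unpruned one with probability $\min\{1,1/(m\beta)\}$. This restores the budget and adds at most $2/(m\beta)$ to the cost. Theorem 1 therefore gives

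$$\mathrm{Reg}_K\le\tilde O\big(\sqrt{NmK}\big)+\frac{3K}{m\beta}.$$

Substituting the stated $m$ completes the proof. ∎

## Appendix F: Proof of Theorem 2

Fix $m\ge3$ and put $\epsilon=\frac1{16}\min\{1/m,\sqrt{N'm/K}\}$. Draw hidden indices $j_1^*,\dots,j_N^*$ independently and uniformly from $\{0,\dots,m\}$. Define

$$t_n(j)=\frac34-\frac j{2m}-\epsilon\,\mathbb 1\{j=j_n^*\}.$$

This function is nonincreasing and takes values in $[1/5,3/4]$.

In each round, draw a worker $n^*$ uniformly and a number $z$ uniformly from $[0,1]$. That worker has time curve $\mathbb 1\{z<t_{n^*}(\lfloor m\alpha\rfloor)\}$, and all other workers have time zero.

Say that worker $n$ scores a *hit* if $\lfloor m\alpha_n\rfloor=j_n^*$. The expected round time of a profile is at least

$$\frac34-\frac{\bar\alpha}2-\frac\epsilon N\,\#\{\text{hits}\},$$

with equality on the grid. The equal mixture of the profiles $(j_n^*/m)_n$ and $(1-j_n^*/m)_n$ has mean ratio $1/2$ and expected round time at most $1/2-\epsilon/2$. Let $Y_n$ be the algorithm's total number of hits for worker $n$. In both settings of the theorem,

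$$\mathrm{Reg}_K\ge\epsilon\Big(\frac K2-\frac1N\sum_n\mathbb EY_n\Big).\tag{14}$$

Fix $n$ and the other hidden indices. Let $\mathbb P_j$ be the law of the interaction when $j_n^*=j$, and let $\mathbb P_\circ$ be its law when worker $n$ has no $\epsilon$ term. The observation laws differ only in rounds with $\lfloor m\alpha_n\rfloor=j$.

Under per-worker feedback, even if $n^*$ is revealed, such a round contributes at most $8\epsilon^2/N$ to the Kullback–Leibler divergence. If only the duration is observed, the observations are Bernoulli variables whose means lie in $[1/5,3/4]$ and differ by $\epsilon/N$. The contribution is then at most $8\epsilon^2/N^2$.

Let $K_j$ be the expected number of these rounds under $\mathbb P_\circ$, so that $\sum_jK_j=K$. The chain rule and Pinsker's inequality give

$$\mathbb E_jY_n\le K_j+K\sqrt{4\epsilon^2K_j/N'}.$$

Averaging over $j$ and using concavity of the square root,

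$$\mathbb EY_n\le\frac K{m+1}+2\epsilon K\sqrt{\frac K{N'(m+1)}}\le\frac K4+\frac K8.$$

By (14), some choice of hidden indices has

$$\mathrm{Reg}_K\ge\frac{\epsilon K}8=\frac1{128}\min\Big\{\frac Km,\ \sqrt{N'mK}\Big\}.$$

For $K\ge N'm^3$ this is part 1. Taking $m=\lceil3(K/N')^{1/3}\rceil\le4(K/N')^{1/3}$ gives part 2. ∎
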